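# Two Stored Solves Give Polylogarithmic Convergence of Self-generating ADI Shifts for Symmetric Single-input Lyapunov Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The unified alternating direction implicit (ADI) framework of Zulfiqar, Huang, Song, and Gao generates its own shifts. It projects onto recent linear solves, selects the dominant Ritz value, and discards the stored solves every $s$ steps. We ask how much of this history is needed for fast convergence. We work in exact arithmetic with Lyapunov equations whose coefficient matrix is symmetric negative definite with condition number at most $\kappa$. For a single input, the threshold lies between one solve and two. With $s=1$, reducing the residual by a factor $\varepsilon$ can take order $\sqrt\kappa\log(1/\varepsilon)$ steps. With any fixed $s\ge2$, it takes $O(\log^2\kappa\,\log(\kappa/\varepsilon))$ steps, for every input vector and initial shift. In contrast, the established practice of using all $s$ Ritz values in a batch can take order $\kappa^{1/(2s)}\log(1/\varepsilon)$ steps. For any number of inputs, the unrestarted strategy attains the optimal Zolotarev rate when its initial shift is smaller in modulus than every eigenvalue.

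## 1. Problem Setting

Let $P$ solve the Lyapunov equation
$$AP+PA^\top+BB^\top=0,\qquad A\in\mathbb R^{n\times n},\quad 0\ne B\in\mathbb R^{n\times m}.\tag{1}$$

**Assumption 1.1.**

1. The matrix $H=-A$ is symmetric, with eigenvalues in $[a,b]$, where $0<a<b$. We put $\kappa=b/a$.
2. All operations are performed in exact arithmetic.

We write the ADI shifts as $\alpha_k=-p_k$ and also call the positive numbers $p_k$ shifts. Starting from $u_0=B$, the Cholesky factor ADI method (CF-ADI) computes
$$v_k=(H+p_kI)^{-1}u_{k-1},\qquad u_k=u_{k-1}-2p_kv_k=z_{p_k}(H)u_{k-1},\qquad z_p(\lambda)=\frac{\lambda-p}{\lambda+p}.\tag{2}$$
The approximation $P_k=\sum_{i\le k}2p_iv_iv_i^\top$ has residual $u_ku_k^\top$. For $0<\varepsilon<1$, the cost of a shift strategy is the number of shifted solves
$$N(\varepsilon)=\min\{k:\|u_k\|_F^2\le\varepsilon\|B\|_F^2\}.$$

The strategy of [1, Section 3.9.1] extracts $p_{k+1}$ from the stored solves, without knowing $a$ or $b$. It empties the store after every $s$ steps. In [1], this restart serves to keep orthogonalization cheap. However, a restart also erases every record of the earlier shifts except their effect on $u_k$. One might therefore expect the shifts to fall into a short, inefficient loop.

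This paper asks how large $s$ must be to prevent that. For $m=1$, the answer is $s=2$. Table 1 lists the results.

**Table 1: Number of solves under Assumption 1.1, for large $\kappa$**

| Strategy | Inputs | $N(\varepsilon)$ | Theorem |
|---|---|---|---|
| Dominant Ritz value, $s=1$ | $m=1$ | $\Omega(\sqrt\kappa\log\frac1\varepsilon)$ in the worst case | 3.7 |
| All Ritz values in batches of fixed size $s$ | $m=1$ | $\Omega(\kappa^{1/(2s)}\log\frac1\varepsilon)$ in the worst case | 3.7 |
| Dominant Ritz value, fixed $s\ge2$ | $m=1$ | $O(\log^2\kappa\log\frac\kappa\varepsilon)$ always | 3.4 |
| Dominant Ritz value, $s\ge12\log(4\kappa)\log(4m\kappa)$ | any $m$ | $O(\log\kappa\log\frac{m\kappa}\varepsilon)$ always | 3.6 |

## 2. Literature Review

This section recalls the optimal shifts, the self-generating strategies to be compared, and the earlier ideas used in the proofs.

### 2.1. Optimal Shifts

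The Zolotarev number of $[a,b]$ and $[-b,-a]$ is
$$Z_k=\min_{p_1,\dots,p_k>0}\ \max_{\lambda\in[a,b]}\ \prod_{i=1}^kz_{p_i}(\lambda)^2.$$
For the minimizing shifts, the maximum is attained at points $\lambda_l$ with
$$a=\lambda_0<p_1<\lambda_1<\dots<p_k<\lambda_k=b;\tag{3}$$
see [4]. By [5, Section 3], the rate $\varrho=\lim Z_k^{1/k}$ satisfies
$$\varrho^k\le Z_k\le4\varrho^k,\qquad \varrho\le\exp\big(-\pi^2/\log(4\kappa)\big),\tag{4}$$
and $\log(1/\varrho)\sim\pi^2/\log(4\kappa)$ as $\kappa\to\infty$. Optimal precomputed shifts thus need order $\log\kappa\log(1/\varepsilon)$ steps.

We also use [5, Theorem 2.1]. If $G$ is symmetric with eigenvalues in $[a,b]$ and $GX+XG$ has rank one, then the singular values of $X$ satisfy
$$\sigma_{1+k}(X)\le Z_k\sigma_1(X).\tag{5}$$

### 2.2. Projection Shifts

Benner, Kürschner, and Saak [2] introduced two strategies, called Projection-I and Projection-II in [1]. For $m=1$, they take $p_{k+1}$ to be the Rayleigh quotient of $H$ at $u_k$ and at $v_k$, respectively.

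A common extension projects onto the last $s$ solves and uses some or all of the Ritz values before projecting again. Kürschner [3, Section 2.1.1] describes this approach as the default in the M-M.E.S.S. library. We call the version that uses all $s$ Ritz values, for $m=1$, the *batch strategy*.

These strategies are supported by experiments and by interpretations in terms of eigenvalue approximation [1, 2, 3, 6]. Since Ritz values lie in $[a,b]$, they all satisfy the elementary bound $N(\varepsilon)=O(\kappa\log(1/\varepsilon))$. We know of no better bound for them, or for the strategy described next.

### 2.3. The Subspace-accelerated Strategy

The strategy of [1] is modelled on the dominant pole algorithm of Rommes and Martins [7]. It has since been adapted to Stein equations [8]. Under Assumption 1.1 it reads as follows.

> **Algorithm 1: CF-ADI with subspace-accelerated shifts**
>
> **Input:** $H$, $B$, a shift $p_1>0$, and a restart length $s\in\{1,2,\dots,\infty\}$.
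>
> Set $u_0=B$ and $\mathcal V=\{0\}$. For $k=1,2,\dots$:
>
> 1. Compute $v_k$ and $u_k$ from (2). Stop if $u_k=0$.
> 2. Add the columns of $v_k$ to the space $\mathcal V$.
> 3. Compute the Ritz values $\theta_l$ and orthonormal Ritz vectors $y_l$ of $H$ on $\mathcal V$.
> 4. Let $p_{k+1}$ be a Ritz value with the largest dominance $\phi_l=\|y_l^\top u_k\|_2^2/\theta_l$.
> 5. If $s$ divides $k$, reset $\mathcal V=\{0\}$.

Ties may be broken arbitrarily. The $s$ steps between two resets form a *cycle*. For $m=s=1$, the algorithm is Projection-II.

### 2.4. Related Ideas

Greedy rules that maximize a rational function over a known or estimated spectral set go back to Leja points; see [9, 10]. Algorithm 1 chooses only among its Ritz values, but Appendix E borrows the classical comparison of a greedy product with a determinant.

The link between rational Krylov spaces and Gauss quadrature is well known [11]. Dividing the smallest Ritz value out of a residual polynomial, as in Appendix B, is a device of Nemirovskii; see [12]. Shifts that equal their own Ritz values are studied in [13]. Our slow examples are rational analogues of the steepest descent cycles of Akaike [14] and Forsythe [15].

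## 3. Main Work

We first express the projected model as a quadrature rule and use it to analyze short cycles. We then treat long cycles with any number of inputs. The section ends with lower bounds for the projection shifts.

### 3.1. The Projected Model as a Gauss Rule

Let $(\theta,y)$ be a current Ritz pair, and let the columns of $v_i$ lie in $\mathcal V$. Then $y^\top Hv_i=\theta y^\top v_i$. Since $u_{i-1}=(H+p_iI)v_i$ and $u_i=(H-p_iI)v_i$, it follows that
$$y^\top u_i=z_{p_i}(\theta)\,y^\top u_{i-1}.\tag{6}$$

Within one cycle, we relabel the shifts as $p_1,\dots,p_s$ and denote the initial residual factor by $u$. Put $q_j(\lambda)=\prod_{i\le j}(\lambda+p_i)$. The space $\mathcal V_j$ after $j$ steps is spanned by the columns of
$$h(H)q_j(H)^{-1}u,\qquad h\text{ a polynomial},\quad\deg h<j.\tag{7}$$
Indeed, the rational function that produces $v_i$ has exactly $i$ poles, counted with multiplicity, so these $j$ functions are linearly independent.

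Now let $m=1$. Let $\nu$ be the spectral measure of $u$, defined by $\int f\,d\nu=u^\top f(H)u$. For $t\ge0$, set
$$S_\nu(t)=\int\frac{d\nu(\lambda)}{\lambda+t},\qquad M_\nu(t)=-tS_\nu'(t)=\int\frac{t\,d\nu(\lambda)}{(\lambda+t)^2}.$$
The function $S_\nu(t)$ decreases, while $tS_\nu(t)$ increases. The ratio $M_\nu/S_\nu$ is the magnitude of the slope of $S_\nu$ on logarithmic axes.

For the Ritz pairs on $\mathcal V_j$, define
$$w_l=(y_l^\top u)^2,\qquad \hat\nu=\sum_lw_l\delta_{\theta_l},\qquad D_j=\sum_l\frac{w_l}{\theta_l}.$$

**Proposition 3.1.** *Let $m=1$, and let $\nu$ have at least $j$ support points. Then:*

1. *$\int f\,d\hat\nu=\int f\,d\nu$ for every rational $f$ that vanishes at infinity and whose denominator divides $q_j^2$. In particular, $S_\nu(p_i)=S_{\hat\nu}(p_i)\le D_j$ and $M_\nu(p_i)=M_{\hat\nu}(p_i)$ for $i\le j$.*
2. *$S_\nu(t)\ge S_{\hat\nu}(t)$ for $t>0$, and $M_\nu(t)\ge M_{\hat\nu}(t)$ for $0<t\le\min_{i\le j}p_i$.*
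3. *$S_\nu(\theta_l)\le D_j$ for every Ritz value $\theta_l$.*
4. *$D_1\le\dots\le D_j$, $\ \phi_l\le w_l/\theta_l$, and $\ \sum_l\phi_l\ge D_j-4\sum_{i\le j}M_\nu(p_i)$.*

*Proof.* See Appendix A. ∎

### 3.2. Short Cycles

Let $m=1$ and $2\le s<\infty$, and put
$$K=432s^3,\qquad\gamma=s^2/K^3.$$
Consider any cycle after the first, so that all its shifts lie in $[a,b]$. Let $\nu\neq0$ and $\nu'$ be the spectral measures of the residual factor at its start and its end. We call the cycle

- *quiet* if $S_{\nu'}(t)\ge(1-\gamma)S_\nu(t)$ for all $t\in[a,b]$;
- *steep* if its first shift $x$ satisfies $M_\nu(x)\ge S_\nu(x)/(9s)$.

A quiet cycle makes almost no progress in any part of the spectrum. We will show that quiet cycles cannot follow each other for long.

By (6), a Ritz value close to an earlier shift has almost no dominance, however large its weight $w_l$ is. The algorithm could therefore overlook the most important part of the projected model. The next proposition excludes this in a quiet cycle, and it is where the second stored solve is needed.

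**Proposition 3.2.** *In a quiet cycle, $\nu$ has at least $s$ support points, and:*

1. *$M_\nu(p_i)\le D_j/(72s^2)$ whenever $2\le j\le s$ and $i\le j$.*
2. *For $1\le j\le s$, the selected Ritz value $p_{j+1}$ has a weight $w$ with $w/p_{j+1}\ge D_j/(2s)$.*

*Proof.* See Appendix B. ∎

**Proposition 3.3.** *Let $x$ be the first shift of a quiet cycle, and let $x'$ be the first shift of the next cycle.*

1. *If the cycle is steep, then $x'\le x/2$ and the next cycle is steep.*
2. *If the cycle is not steep, then $x'\ge2x$ or the next cycle is steep.*

*Proof.* See Appendix C. ∎

During a run of quiet cycles, the first shifts therefore rise geometrically, turn at most once, and then fall geometrically. They cannot leave $[a,b]$, so the run ends within $O(\log\kappa)$ cycles. This leads to the main result.

**Theorem 3.4.** *Let Assumption 1.1 hold, and let $m=1$ and $2\le s<\infty$. For every $B$ and every $p_1>0$, Algorithm 1 satisfies*
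$$N(\varepsilon)\le C\,s^8\log^2(2\kappa)\,\log(2\kappa/\varepsilon),$$
*where $C$ is an absolute constant.*

*Proof.* See Appendix D. ∎

For fixed $s$ and $\varepsilon\le1/\kappa$, this is within a factor $O(\log\kappa)$ of the cost of optimal precomputed shifts. The proof gives $C$ of the order $10^9$, so the theorem describes growth in $\kappa$ and $\varepsilon$ and does not predict practical iteration counts.

A small modification of the algorithm extends the bound to several inputs.

**Corollary 3.5.** *Let Assumption 1.1 hold with any $m$. Let $2\le s<\infty$ and $0<\delta<1/2$, and let $g\in\mathbb R^m$ be a standard Gaussian vector. Run Algorithm 1 with $v_kg$ and $u_kg$ in place of $v_k$ and $u_k$ in Steps 2 and 4. With probability at least $1-2\delta$,*
$$N(\varepsilon)\le C\,s^8\log^2(2\kappa)\,\log\frac{2\kappa n^2}{\varepsilon\delta^3}.$$

*Proof.* See Appendix D. ∎

### 3.3. Long Cycles

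Define $\tau_k=\operatorname{tr}(u_k^\top H^{-1}u_k)$. Since $H(P-P_k)+(P-P_k)H=u_ku_k^\top$, we have $\tau_k=2\operatorname{tr}(P-P_k)$. The sequence $\tau_k$ is nonincreasing.

**Theorem 3.6.** *Let Assumption 1.1 hold with any $m$. Algorithm 1 has the following properties.*

1. *If $p_1<a$ and $1\le N\le s$, then*
$$\tau_N\le\Big(\frac{4mN^2}{1-p_1/a}\Big)^{2+\log N}\varrho^{N-1}\tau_0.$$
*In particular, $\limsup\tau_N^{1/N}\le\varrho$ when $s=\infty$.*
2. *For any $p_1>0$ and $1\le N\le s$, we have $\tau_N\le3\kappa N\sqrt m\,\varrho^{(N-4)/8}\tau_0$.*
3. *If $s\ge N_0:=12\log(4\kappa)\log(4m\kappa)$, then for any $p_1>0$,*
$$N(\varepsilon)\le N_0+2\log(4\kappa)\log(\kappa/\varepsilon)+1.$$

*Proof.* See Appendix E. ∎

*Remark 1.* No choice of real shifts has a better worst-case rate than $\varrho$. Take $H=\operatorname{diag}(\lambda_0,\dots,\lambda_N)$ from (3), and let $B$ have the entries $\sqrt{\lambda_l}$. Let $r_*$ be the optimal product of $N$ factors $z_p$, and let $r$ be any such product. The numerator of $r-r_*$ is an odd polynomial of degree at most $2N$. If $|r(\lambda_l)|<|r_*(\lambda_l)|$ for every $l$, this polynomial is nonzero and has $N$ positive zeros, hence $2N+1$ zeros. That is impossible, so $\tau_N\ge\varrho^N\tau_0/(N+1)$.

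*Remark 2.* The upper bounds extend to $APE+EPA+BB^\top=0$ with $E$ and $-A$ symmetric positive definite. Apply them to $H=-E^{-1/2}AE^{-1/2}$ and $E^{-1/2}B$. The dominance must then be computed as $\|y_l^\top u_k\|_2^2/\theta_l$ with $E$-orthonormal Ritz vectors, which differs from the formula in [1] when $E\ne I$.

### 3.4. Lower Bounds for Projection Shifts

**Theorem 3.7.** *Let $m=1$ and $0<a<b$.*

1. *For every finite $s\ge1$, there are a diagonal $H$ of order $s+1$ with eigenvalues in $[a,b]$, a vector $B$, and an initial batch of shifts for which the batch strategy has*
$$N(\varepsilon)\ge\tfrac14\big(\kappa^{1/(2s)}-1\big)\log(1/\varepsilon)-s.$$
*The case $s=1$ is Projection-II, that is, Algorithm 1 with $s=1$.*
2. *Let $H=\operatorname{diag}(a,b)$, and let both entries of $B$ be nonzero. If all shifts are generated by Projection-I, then*
$$p_k\to\sqrt{ab},\qquad \frac{\|u_{k+1}\|_2}{\|u_k\|_2}\to\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$

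*Proof.* See Appendix F. ∎

For a single input and large $\kappa$, selecting the dominant Ritz value from two solves thus has a better worst case than the batch strategy with any fixed memory. The examples in part 1 use special data and say nothing about typical behavior. Part 2 holds for almost every $B$. It also shows that the Projection-I shifts can converge to a point that is not an eigenvalue.

**Illustrative Example.** Take $H=\operatorname{diag}(10^{-4},10^4)$, $B=[1\ \ 100]^\top$, and $p_1=1$. With $s=1$, every shift equals $1$, and $N(10^{-8})$ is about $46{,}000$. With $s=2$, one finds $p_3=10^{-4}$ and $p_5=10^4$, so $u_5=0$.

## 4. Conclusion

For symmetric single-input Lyapunov equations, storing a second solve changes the worst-case cost of the subspace-accelerated strategy from a power of $\kappa$ to a power of $\log\kappa$. Batches of Ritz values of any fixed size do not achieve this. Without restarts, and with an initial shift below the spectrum of $H$, the strategy attains the Zolotarev rate for any number of inputs.

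For $m>1$ and short cycles, we have proved a bound only for the randomized modification in Corollary 3.5. The unmodified strategy in that regime remains open. Nonsymmetric matrices and the Sylvester and Riccati equations of [1] are not covered.

## Appendix A

**Part 1.** Write $q=q_j$ and $x=q(H)^{-1}u$. By (7), $\mathcal V_j$ is the $j$-dimensional Krylov space of $H$ and $x$. The Ritz values are therefore distinct. With the weights $(y_l^\top x)^2$, they form the Gauss rule for $d\nu/q^2$, which is exact up to degree $2j-1$. Moreover, $y_l^\top H^ix=\theta_l^iy_l^\top x$ for $i\le j$, so $w_l=q(\theta_l)^2(y_l^\top x)^2$. This gives the stated exactness.

**Part 2.** Put $\psi(\lambda)=\prod_{i\le j}(\lambda-\theta_i)/(\lambda+p_i)$. For $t>0$ different from the shifts, apply part 1 to
$$f(\lambda)=\frac{1-\psi(\lambda)^2/\psi(-t)^2}{\lambda+t}.$$
The result, which extends to all $t>0$ by continuity, is
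$$S_\nu(t)-S_{\hat\nu}(t)=\prod_{i\le j}\Big(\frac{p_i-t}{\theta_i+t}\Big)^2\int\frac{\psi^2\,d\nu}{\lambda+t}\ \ge0.\tag{8}$$
On $(0,\min p_i]$, every factor on the right is nonnegative and nonincreasing. Differentiation gives $M_\nu\ge M_{\hat\nu}$ there.

**Part 3.** Let $\theta=\theta_l$. If $\theta$ equals one of the shifts, use part 1. Otherwise put $\ell(\lambda)=\psi(\lambda)/(\lambda-\theta)$. Comparing factors gives $|\ell(-\theta)|\ge|\ell(\theta)|$. By (8) and part 1,
$$S_\nu(\theta)-S_{\hat\nu}(\theta)\le\frac{\int(\lambda+\theta)\ell^2\,d\nu}{4\theta^2\ell(-\theta)^2}=\frac{2\theta w_l\,\ell(\theta)^2}{4\theta^2\ell(-\theta)^2}\le\frac{w_l}{2\theta}.$$
On the other hand, $S_{\hat\nu}(\theta)\le D_j-w_l/(2\theta)$. Adding the two inequalities proves the claim.

**Part 4.** We have $D_j=\max_{0\ne y\in\mathcal V_j}(y^\top u)^2/(y^\top Hy)$, and the spaces are nested. By (6), $\phi_l=(w_l/\theta_l)\prod_{i\le j}z_{p_i}(\theta_l)^2$. Hence $\phi_l\le w_l/\theta_l$, and
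$$D_j-\sum_l\phi_l\le\sum_{i,l}\frac{w_l}{\theta_l}\big(1-z_{p_i}(\theta_l)^2\big)=\sum_{i,l}\frac{4p_iw_l}{(\theta_l+p_i)^2}=4\sum_iM_\nu(p_i).\qquad∎$$

## Appendix B

Write $S=S_\nu$ and $M=M_\nu$. For a shift $p$ of the cycle, put
$$\omega(\lambda)=1-z_p(\lambda)^2=\frac{4p\lambda}{(\lambda+p)^2}.$$
Since $d\nu'\le z_p^2\,d\nu$, quietness gives
$$\int\frac{\omega\,d\nu}{\lambda+t}\le\gamma S(t),\qquad t\in[a,b].\tag{9}$$

**Support.** Suppose that $\nu$ has $j<s$ support points. Then $\mathcal V_j$ is invariant under $H$, and its Ritz values are the support points. The dominances sum to $u_j^\top H^{-1}u_j\ge S_{\nu'}(0)$. The selected shift $p=p_{j+1}$ is used in this cycle, and $\nu(\{p\})/p\ge(1-\gamma)S(p)/s$. But (9) with $t=p$ gives $\nu(\{p\})/(2p)\le\gamma S(p)$, a contradiction.

**Part 1.** Put $p=p_i$ and $D=D_j$, and let $\hat\nu$ belong to $\mathcal V_j$. We prove $M(p)\le6sD/K$, which is the claim. For any set $J$, the Cauchy–Schwarz inequality gives
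$$\Big(\int_J\frac{p\,d\hat\nu}{(\lambda+p)^2}\Big)^2\le D\int_J\frac{p^2\lambda\,d\hat\nu}{(\lambda+p)^4}\le\frac D4\int_J\frac{\omega\,d\hat\nu}{\lambda+p}.\tag{10}$$

*Case 1: $p_l\le Kp$ for some $l\le j$ with $l\ne i$.* Proposition 3.1(1) applies to $\omega/(\lambda+p_l)$. By (9) and (10),
$$M(p)^2\le\frac{KD}4\int\frac{\omega\,d\nu}{\lambda+p_l}\le\frac{K\gamma}4\,D\,S(p_l)\le\Big(\frac{sD}{2K}\Big)^2.$$

*Case 2: $i=1$ and $p_2>Kp$.* The shift $p_2$ is the Rayleigh quotient at $v_1$, so $p_2=p\,(S(p)-M(p))/M(p)$. Thus $M(p)\le S(p)/K\le D/K$.

*Case 3: $i\ge2$ and $p_l>Kp$ for all $l<i$.* The shift $p$ is one of the Ritz values $\vartheta_1<\dots<\vartheta_{i-1}$ on $\mathcal V_{i-1}$. Define
$$f(\lambda)=\frac{\prod_{l=2}^{i-1}(1-\lambda/\vartheta_l)}{\prod_{l=1}^{i-1}(1+\lambda/p_l)}.$$
The Gauss rule of $\mathcal V_{i-1}$ is exact for $\lambda f^2$, and only the node $\vartheta_1$ contributes. Its weight is at most $\vartheta_1D_{i-1}$, and $0<f(\vartheta_1)\le1$. Hence
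$$\int\lambda f^2\,d\nu\le\vartheta_1^2D_{i-1}\le p^2D.\tag{11}$$

Obtain $g$ from $f$ by deleting the numerator factors with $\vartheta_l\le Kp$, and put $\Lambda=Kp/(4s)$. Then:

- $|g|\le1$ on $[0,2Kp]$, because every remaining factor has modulus at most one there.
- $|g|\le|f|$ on $[2Kp,\infty)$, because every deleted factor has modulus at least one there.
- $g\ge1/2$ on $[0,\Lambda]$, because $g$ is a product of at most $2s$ factors, each at least $1-1/(4s)$ there.

The denominator of $\omega g^2$ divides $q_j^2$. Using exactness, (9), (11), and $\omega\le4p/\lambda$, we obtain
$$\begin{aligned}
\frac14\int_{[0,\Lambda]}\omega\,d\hat\nu\le\int\omega g^2\,d\nu
&\le(2K+1)p\int\frac{\omega\,d\nu}{\lambda+p}+\frac{4p}{(2Kp)^2}\int\lambda f^2\,d\nu\\
&\le pD\,(3K\gamma+K^{-2})\le pD\,(2s/K)^2.
\end{aligned}$$
By (10), the nodes in $[0,\Lambda]$ contribute at most $2sD/K$ to $M(p)=M_{\hat\nu}(p)$. For $\lambda>\Lambda$, we have $p/(\lambda+p)^2\le4s/(K\lambda)$, so the other nodes contribute at most $4sD/K$. The three cases cover all possibilities.

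**Part 2.** For $j=1$, there is one Ritz value, and $w/p_2=D_1$. For $j\ge2$, part 1 and Proposition 3.1(4) give $\sum_l\phi_l\ge D_j/2$. There are at most $s$ terms, so $w/p_{j+1}\ge\max_l\phi_l\ge D_j/(2s)$. ∎

## Appendix C

Keep the notation $S$ and $M$. We have $x=p_1$ and $x'=p_{s+1}$.

Suppose that $\theta=p_{j+1}\le\min_{i\le j}p_i$ for some $1\le j\le s$, and let $w$ be its weight. Propositions 3.1(2), 3.2(2), and 3.1(3) give
$$M(\theta)\ge M_{\hat\nu}(\theta)\ge\frac w{4\theta}\ge\frac{D_j}{8s}\ge\frac{S(\theta)}{8s}.\tag{12}$$

Let $p=\min_{i\le s}p_i$. Since $\nu-\nu'$ is a nonnegative measure, $M-M_{\nu'}\le S-S_{\nu'}\le\gamma S$ on $[a,b]$. If $x'\le p$, then (12) gives
$$M_{\nu'}(x')\ge\Big(\frac1{8s}-\gamma\Big)S(x')\ge\frac{S_{\nu'}(x')}{9s}.$$
Thus the next cycle is steep whenever $x'\le p$.

From now on, let $\hat\nu$ belong to $\mathcal V_s$, and let $w$ be the weight of $x'$.

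*Suppose that $p<x$ or that the cycle is steep.* Then $M(p)\ge S(p)/(9s)$. For $p<x$, this follows from (12) at the first occurrence of $p$. For $p=x$, it is the definition of steepness. Propositions 3.1(2) and 3.2 now give
$$S(x')\ge\frac w{2x'}\ge\frac{D_s}{4s}\ge18s\,M(p)\ge2S(p).$$
Since $S(t)$ decreases and $tS(t)$ increases, $x'\le p/2\le x/2$. The next cycle is therefore steep. This proves part 1, and also part 2 when $p<x$.

*Suppose that $p=x$ and that the cycle is not steep.* If $x'\le x$, the next cycle is steep. If $x<x'<2x$, then
$$M(x)=M_{\hat\nu}(x)\ge\frac w{x'}\,\frac{xx'}{(x+x')^2}\ge\frac{D_s}{2s}\cdot\frac29\ge\frac{S(x)}{9s},$$
a contradiction. The only remaining possibility is $x'\ge2x$. ∎

## Appendix D

**Theorem 3.4.** Consider a run of consecutive quiet cycles. By Proposition 3.3, those that are not steep come first. Each of them, except possibly the last, at least doubles the first shift. Each steep one at least halves it. The run therefore has fewer than
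$$T=2\lfloor\log_2\kappa\rfloor+2$$
cycles. So among the cycles after the first that are completed within $k\ge s$ steps, at least $d=\lfloor(k-s)/(sT)\rfloor$ are not quiet.

Assume $u_k\ne0$, and number the steps globally. Put $S_i(t)=u_i^\top(H+tI)^{-1}u_i$ and
$$\Psi_i=\int_a^{2b}\log\frac{S_i(t)}{S_0(t)}\,\frac{dt}t.$$
This sequence starts at zero and is nonincreasing.

In a cycle that is not quiet, $\Delta=S_{\nu-\nu'}$ satisfies $\Delta(t_0)>\gamma S_\nu(t_0)$ for some $t_0\in[a,b]$. For $t\in[t_0,2t_0]$, we have $\Delta(t)\ge\Delta(t_0)t_0/t$ and $S_\nu(t)\le S_\nu(t_0)$. The cycle therefore lowers $\Psi$ by at least
$$\int_{t_0}^{2t_0}\frac{\Delta(t)}{S_\nu(t)}\,\frac{dt}t\ge\gamma\int_{t_0}^{2t_0}\frac{t_0\,dt}{t^2}=\frac\gamma2.$$
Hence $\Psi_k\le-d\gamma/2$. Since $S_k(t)/S_0(t)\ge\|u_k\|_2^2/(\kappa\|B\|_2^2)$ for all $t>0$,
$$\frac{\|u_k\|_2^2}{\|B\|_2^2}\le\kappa\exp\Big(-\frac{d\gamma}{2\log(2\kappa)}\Big).$$
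It follows that
$$N(\varepsilon)\le s+sT\big\lceil2\gamma^{-1}\log(2\kappa)\log(\kappa/\varepsilon)\big\rceil.$$
Substituting $\gamma^{-1}=432^3s^7$ proves the theorem. ∎

**Corollary 3.5.** The shifts are those of Algorithm 1 for the single input $Bg$. Let $e_1,\dots,e_n$ be orthonormal eigenvectors of $H$. Each $e_l^\top Bg$ is a centered Gaussian variable with variance $\|e_l^\top B\|_2^2$. By a union bound, with probability at least $1-\delta$,
$$|e_l^\top Bg|\ge(\delta/n)\|e_l^\top B\|_2\quad\text{for all }l.$$
On this event, $\|u_k\|_F\le(n/\delta)\|u_kg\|_2$ for every choice of shifts. By Markov's inequality, $\|Bg\|_2^2\le\|B\|_F^2/\delta$ with probability at least $1-\delta$. Now apply Theorem 3.4 with tolerance $\varepsilon\delta^3/n^2$. ∎

## Appendix E

Assume $\tau_N>0$. We need three inequalities.

First, let $x_1,\dots,x_d\in[a,b]$, and let $X$ have the entries $2\sqrt{x_ix_l}/(x_i+x_l)$. Then $\|X\|_2\le d$, and (5) applies with $G=\operatorname{diag}(x_i)$. Cauchy's determinant formula and (4) give
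$$\prod_{i<l}z_{x_i}(x_l)^2=\det X\le(4d)^d\varrho^{d(d-1)/2}.\tag{13}$$

Second, let $\Phi_k$ be the sum of the dominances at step $k$. If the columns of $Y\in\mathbb R^{n\times m}$ lie in $\mathcal V_k$, expansion in Ritz vectors and the Cauchy–Schwarz inequality give
$$(\operatorname{tr}Y^\top u_k)^2\le\Phi_k\operatorname{tr}(Y^\top HY).\tag{14}$$

Third, the selected dominance is at least $\Phi_k/(mN)$, and every Ritz pair satisfies $\|y^\top u_j\|_2^2\le\theta\tau_j$. By (6),
$$\prod_{i=j+1}^kz_{p_i}(p_{k+1})^2\ge\frac{\Phi_k}{mN\tau_j},\qquad0\le j\le k,\quad1\le k\le N.\tag{15}$$

**Part 1.** Put $c=1-p_1/a$. By (7), the columns of $Y=(H-p_1I)^{-1}u_k$ lie in $\mathcal V_k$. We have $\operatorname{tr}Y^\top u_k\ge\tau_k$ and $\operatorname{tr}Y^\top HY\le c^{-1}\operatorname{tr}Y^\top u_k$. Thus (14) gives $\Phi_k\ge c\tau_k$.

Fix $j$ with $1\le j\le N$. Multiply (15) over $k=j,\dots,N$, and apply (13) to $p_{j+1},\dots,p_{N+1}$. With $\eta_k=\log(\tau_k/\varrho^k)$ and $L=\log(4mN^2/c)$, the result is
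$$\bar\eta_j:=\frac1{N-j+1}\sum_{k=j}^N\eta_k\le\eta_j+L.$$
For $j<N$, it follows that $(N-j)(\bar\eta_{j+1}-\bar\eta_j)=\bar\eta_j-\eta_j\le L$. Summing over $j$ gives
$$\eta_N=\bar\eta_N\le\eta_1+L+L\sum_{i=1}^{N-1}\frac1i\le\eta_1+L(2+\log N).$$
Since $\tau_1\le\tau_0$, this is the claim.

**Part 2.** The claim is trivial for $N\le2$. For $2\le k<N$, write $p=p_k$ and $p'=p_{k+1}$, both in $[a,b]$. The identity
$$(p+p')z_{p'}(\lambda)+p'-p=\frac{2p'(\lambda-p)}{\lambda+p'}$$
and the relation $u_k=(H-pI)v_k$ give
$$2p'\operatorname{tr}\big(u_k^\top(H+p'I)^{-1}u_k\big)=(p+p')\operatorname{tr}v_k^\top u_{k+1}+(p'-p)\operatorname{tr}v_k^\top u_k.$$
The left side is at least $a\tau_k$. By (14) and $\operatorname{tr}v_k^\top Hv_k\le\tau_0$, the right side is at most $2b\sqrt{\tau_0\max(\Phi_k,\Phi_{k+1})}$. Therefore
$$\max(\Phi_k,\Phi_{k+1})\ge\tau_N^2/(4\kappa^2\tau_0).$$

There are $d=\lfloor(N-1)/2\rfloor$ disjoint pairs $(2,3),(4,5),\dots$ up to $N$. From each, choose an index $k$ at which $\Phi_k$ satisfies this bound. Use (15) with $j=0$, keeping only the factors that belong to previously chosen shifts. The omitted factors are at most one. Multiplying these $d$ inequalities and applying (13) to the chosen shifts $p_{k+1}$ gives
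$$\frac{(\tau_N/\tau_0)^2}{4\kappa^2mN}\le4d\,\varrho^{(d-1)/2}.$$
The claim follows from $d\le N/2$ and $d-1\ge(N-4)/2$.

**Part 3.** Now put $L=\log(4\kappa)$, and let $N\ge N_0$. Then $N\ge22$, so (4) gives $\varrho^{(N-4)/8}\le e^{-N/L}$. Also,
$$Ne^{-N/(4L)}\le2L\le8\kappa,\qquad24\kappa^2\sqrt m\le(4m\kappa)^3\le e^{N/(4L)}.$$
The factor in part 2 is therefore at most $e^{-N/(2L)}$. Part 2 applies to every cycle, because each is a fresh start of the algorithm. Hence $\tau_k\le e^{-(k-N_0)/(2L)}\tau_0$ for all $k$. Finally, $\|u_k\|_F^2/\|B\|_F^2\le\kappa\tau_k/\tau_0$. ∎

## Appendix F

**Part 1.** Take the optimal shifts and the points (3) with $k=s$, and use these shifts as the initial batch. Put
$$h(\lambda)=\prod_{i=1}^s(\lambda-p_i),\qquad q(\lambda)=\prod_{i=1}^s(\lambda+p_i),\qquad W(\lambda)=\prod_{l=0}^s(\lambda-\lambda_l).$$
Let $H=\operatorname{diag}(\lambda_l)$ and $B_l^2=q(\lambda_l)^2/\big(h(\lambda_l)W'(\lambda_l)\big)$. These numbers are positive by (3). For every polynomial $f$ of degree less than $s$,
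$$\sum_l\frac{B_l^2}{q(\lambda_l)^2}\,h(\lambda_l)f(\lambda_l)=\sum_l\frac{f(\lambda_l)}{W'(\lambda_l)}=0,$$
since the last sum is a divided difference of order $s$. Thus $h$ is the orthogonal polynomial of degree $s$ for $d\nu/q^2$. By Appendix A, the Ritz values after the batch are again $p_1,\dots,p_s$.

The batch multiplies every $B_l^2$ by the same number $Z_s$. The process therefore repeats, and $\|u_{ks}\|_2^2=Z_s^k\|B\|_2^2$.

Put $\chi=\kappa^{1/(2s)}$. The open intervals $(p_i/\chi,\,p_i\chi)$ have total logarithmic length $\log\kappa$, so they do not cover $[a,b]$. Evaluating at an uncovered point gives
$$Z_s\ge\Big(\frac{\chi-1}{\chi+1}\Big)^{2s}\ge e^{-4s/(\chi-1)}.$$
Taking $k=\lceil N(\varepsilon)/s\rceil$ gives $\varepsilon\ge e^{-4(N(\varepsilon)+s)/(\chi-1)}$, which is the claim.

**Part 2.** Let $\xi$ be the squared ratio of the second entry of $u_k$ to the first. The next shift is $p=(a+b\xi)/(1+\xi)$, and the next ratio is
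$$\xi'=\xi\,\frac{z_p(b)^2}{z_p(a)^2}=\frac1\xi\Big(\frac{2a+(a+b)\xi}{a+b+2b\xi}\Big)^2.$$
Put $c_1=2a/(a+b)$ and $c_2=(a+b)/(2b)$, so that $0<c_1<c_2$. Then
$$\frac{d\log\xi'}{d\log\xi}=-1+2\Big(\frac\xi{\xi+c_1}-\frac\xi{\xi+c_2}\Big)\in(-1,1).$$
The value of $\xi$ with $p=\sqrt{ab}$ is a fixed point, because there
$$|z_p(a)|=|z_p(b)|=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$
In the variable $\log\xi$, the map is a strict contraction of every compact interval centered at this fixed point. Both limits follow. ∎
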